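# An elementary proof of Beran's limit theorem for confidence sets centered at $C_p$-estimators, with two corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_n$ have a $N(\xi_n,\sigma_n^2I)$ distribution in $R^n$, with both parameters unknown. A $C_p$-estimator of $\xi_n$ retains the coordinates indexed by a union of at most $m$ intervals, chosen to minimize estimated loss. Assuming that the signal energy converges and that the limiting loss has a unique minimizer, Beran (1996) derived a normal limit for loss minus estimated loss, and hence confidence balls for $\xi_n$. This paper gives a short proof that needs only Doob's inequality and the moment generating function of a Gaussian quadratic form. One argument covers both the first-difference variance estimator, for smooth signals, and an independent chi-squared estimator. The published statement requires two corrections. A sign in one limiting variance is wrong, and a continuity condition on the signal energy, implicit in the original proof, must be assumed. That condition is automatic for nested candidates, for the class of all unions of $m$ intervals, and for bounded signals. An example shows that coverage can fail without it.

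*Key words and phrases*: Variable-selection, coverage probability, maximal inequality, Gaussian quadratic form.

## 1. Introduction

Suppose that a signal $\xi_n=(\xi_{n,1},\dots,\xi_{n,n})'$ is observed through a vector $X_n$ whose distribution is $N(\xi_n,\sigma_n^2I)$. An estimator $\hat\xi_n$ is judged by its loss $n^{-1}|\hat\xi_n-\xi_n|^2$. The $C_p$-method of Mallows (1973) replaces some coordinates of $X_n$ by zero, choosing them so that an estimate of this loss is smallest.

An upper confidence bound for the loss determines a confidence ball for $\xi_n$ centered at $\hat\xi_n$. The idea goes back to Stein (1981). Beran (1996) carried it out for $C_p$-estimators. His main result, Theorems 3.1 and 3.2 of that paper, gives the limit distribution of loss minus estimated loss, and then the coverage probability and size of the ball. His proof rests on a joint functional central limit theorem for two set-indexed partial-sum processes, drawing on Billingsley (1968) and Alexander and Pyke (1986). For the first-difference variance estimator, this theorem must be extended to include a third component, which is handled by the martingale central limit theorem.

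Later work on related problems also uses the theory of random processes. Beran and Dümbgen (1998) treated convex classes of shrinkage estimators under a uniform entropy condition. Genovese and Wasserman (2005) proved weak convergence of a pivot process for wavelet estimators. Rohde and Dümbgen (2013) analyzed risk estimates for nested models by multiscale methods. The second order Stein formula of Bellec and Zhang (2021) offers a different route, but it requires a weakly differentiable estimator, and a $C_p$-estimator jumps when the selected set changes.

The proof given here uses no weak convergence of processes, no chaining and no martingale central limit theorem. It has two ingredients.

- At a fixed candidate set, loss minus estimated loss is, up to a negligible term, a single quadratic polynomial in independent normal variables. The variance estimator is part of that polynomial. Its explicit moment generating function yields the normal limit, and two traces yield the variance.
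- One maximal inequality shows both that the selected set converges and that it may be replaced by its limit.

The devices themselves are old. Replacing a selected index by a deterministic one is the plan of Beran (1996) and of Beran and Dümbgen (1998). Applying a maximal inequality block by block is the classical way to bound the oscillation of partial sums (cf. Billingsley (1968), Section 8). Rohde and Dümbgen (2013), among others, used the same generating function to obtain tail bounds. What is added here is the reduction of the whole theorem to these two calculations, both of which are proved in full.

The theorem cannot be proved exactly as printed, because it is false in two respects. First, the limiting variance for the first-difference estimator contains a sign error. Second, the printed hypothesis requires the signal energy to converge only on the candidate sets, whereas the original proof uses its convergence on all intervals. We correct the sign and add a local condition, A3, which is weaker than convergence on all intervals. Under the reading that the original proof requires, the theorem is therefore obtained in full. Under the literal reading, we prove the assertion about geometrical loss, isolate the term that can destroy normality, and show by example that it sometimes does.

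Section 2 describes the estimators and their limiting loss. Section 3 states the main theorems and explains the corrections. Section 4 contains the proofs.

## 2. Limiting loss of $C_p$-estimators

The definitions in this section, and Theorem 2.1, are those of Beran (1996). Limits are taken as $n\to\infty$ along any parameter sequence $(\xi_n,\sigma_n^2)$ that meets the stated assumptions. In this sense the results are locally uniform.

### 2.1 *Selecting an estimator of $\xi_n$*

Fix $m\ge1$, and let $\mathcal S(m)$ consist of the unions of $m$ closed subintervals of $[0,1]$. Write $\mu$ for Lebesgue measure and put $d(A,B)=\mu(A\Delta B)$. For $B\subset[0,1]$, the symbol $\sum_B$ denotes summation over those $j\in\{1,\dots,n\}$ for which $j/(n+1)\in B$. Define

$$\mu_n(B)=n^{-1}\sum\nolimits_B1,\qquad \nu_n(B)=n^{-1}\sum\nolimits_B\xi_{n,j}^2,\qquad \hat\lambda_n(B)=n^{-1}\sum\nolimits_BX_{n,j}^2 .$$

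The candidate estimator $\hat\xi_n(A)$ has $j$-th coordinate $X_{n,j}$ if $j/(n+1)\in A$, and $0$ otherwise. Given a variance estimator $\hat\sigma_n^2$, its loss and estimated loss are

$$L_n(A)=n^{-1}|\hat\xi_n(A)-\xi_n|^2,\qquad \hat L_n(A)=\hat\lambda_n(A^c)+\hat\sigma_n^2[2\mu_n(A)-1]. \tag{2.1}$$

Let $\hat A_n$ be any measurable choice of a minimizer of $\hat L_n$ over a class $\mathcal A\subset\mathcal S(m)$. The $C_p$-estimator is $\hat\xi_n(\hat A_n)$. We write $\|\cdot\|_{\mathcal A}$ for the supremum norm over $\mathcal A$.

**A1.** The class $\mathcal A$ is $d$-compact and contains $[0,1]$. Moreover, $\sigma_n^2\to\sigma^2\in(0,\infty)$ and $\|\nu_n-\nu\|_{\mathcal A}\to0$, where $\nu$ is a finite measure on $[0,1]$ that is absolutely continuous with respect to $\mu$.

**A2.** $\hat\sigma_n^2\to\sigma^2$ in probability.

Under A1, the function

$$\rho(A)=\nu(A^c)+\sigma^2\mu(A)$$

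is $d$-continuous. Let $M$ be the set of its minimizers in $\mathcal A$.

**THEOREM 2.1.** *Assume A1 and A2. Then $\|L_n-\rho\|_{\mathcal A}$, $\|\hat L_n-\rho\|_{\mathcal A}$ and $\inf_{A\in M}d(\hat A_n,A)$ tend to zero in probability. Both $L_n(\hat A_n)$ and $\hat L_n(\hat A_n)$ tend in probability to $\min_{\mathcal A}\rho$.*

### 2.2 *Estimators of $\sigma_n^2$*

Two kinds of variance estimator are considered. The first is due to Rice (1984).

**B1.** $\hat\sigma_n^2=[2(n-1)]^{-1}\sum_{j=2}^n(X_{n,j}-X_{n,j-1})^2$, and $\sum_{j=2}^n(\xi_{n,j}-\xi_{n,j-1})^2=o(n^{1/2})$.

**B2.** $\hat\sigma_n^2$ is independent of $X_n$, and $b_n\hat\sigma_n^2/\sigma_n^2$ is chi-squared with $b_n$ degrees of freedom, where $b_n/n\to b\in(0,\infty)$.

Below, Bi means B1 or B2 according as $i=1$ or $2$. In the presence of A1, each implies A2.

## 3. Confidence balls for $\xi_n$

From now on, $\rho$ is assumed to have a minimizer $A_0$ in $\mathcal A$ that is unique up to $d$-distance zero. The additional condition says that candidates close to $A_0$ differ from it by little signal energy.

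**A3.** $\displaystyle\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup\{\nu_n(A\Delta A_0):A\in\mathcal A,\ d(A,A_0)\le\delta\}=0.$

Given A1, this condition holds in each of the following cases.

(a) *$\nu_n([0,t])\to\nu([0,t])$ for every $t$, as happens when $\mathcal A=\mathcal S(m)$.* Monotone functions with a continuous limit on $[0,1]$ converge uniformly. Hence $\nu_n(A\Delta A_0)=\nu(A\Delta A_0)+o(1)$ uniformly in $A$, and absolute continuity of $\nu$ gives A3.

(b) *$\mathcal A$ is nested.* Then $\nu_n(A\Delta A_0)=|\nu_n(A)-\nu_n(A_0)|$, which converges uniformly to $\nu(A\Delta A_0)$.

(c) *The $\xi_{n,j}$ are uniformly bounded.* Then $\nu_n$ is at most a constant multiple of $\mu_n$.

### 3.1 *Distribution of loss minus estimated loss*

Put

$$D_n(A)=n^{1/2}[L_n(A)-\hat L_n(A)],\qquad c=2\mu(A_0)-1,$$

and define

$$\tau_1^2=2\sigma^4-\sigma^4c^2+4\sigma^2\nu(A_0^c),\qquad \tau_2^2=2\sigma^4+2b^{-1}\sigma^4c^2+4\sigma^2\nu(A_0^c). \tag{3.1}$$

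Both variances are at least $\sigma^4$. Let

$$V_n(B)=n^{-1/2}\sum\nolimits_B\xi_{n,j}(X_{n,j}-\xi_{n,j}).$$

**THEOREM 3.1.** *Assume A1 and Bi, and let $A_0$ be the unique minimizer of $\rho$. Then $D_n(A_0)\Rightarrow N(0,\tau_i^2)$ and*

$$D_n(\hat A_n)=D_n(A_0)+2[V_n(\hat A_n)-V_n(A_0)]+o_p(1). \tag{3.2}$$

*If A3 also holds, then*

$$D_n(\hat A_n)\Rightarrow N(0,\tau_i^2). \tag{3.3}$$

### 3.2 *Coverage probability and geometrical loss*

Obtain $\hat\tau_{n,i}^2$ from (3.1) by replacing $\sigma^2$, $\mu(A_0)$ and $\nu(A_0^c)$ with $\hat\sigma_n^2$, $\mu(\hat A_n)$ and

$$\hat\nu_n=[\hat\lambda_n(\hat A_n^c)-\hat\sigma_n^2\mu_n(\hat A_n^c)]_+ ,$$

respectively. For $0<\alpha<1$, let $z_\alpha=\Phi^{-1}(\alpha)$ be the standard normal quantile. The confidence ball is

$$C_{n,i}=\{x\in R^n: n^{-1}|\hat\xi_n(\hat A_n)-x|^2\le[\hat L_n(\hat A_n)+n^{-1/2}\hat\tau_{n,i}z_\alpha]_+\}. \tag{3.4}$$

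Its geometrical loss is $GL_n=n^{-1/2}\sup\{|x-\xi_n|:x\in C_{n,i}\}$.

**THEOREM 3.2.** *Assume A1 and Bi, and let $A_0$ be the unique minimizer of $\rho$. Then $GL_n\to2\rho^{1/2}(A_0)$ in probability. If A3 also holds, then*

$$\liminf_{n\to\infty}P[\xi_n\in C_{n,i}]\ge\alpha ,$$

*and the coverage probability converges to $\alpha$ provided that either $\rho(A_0)>0$ or $\xi_n\ne0$ for all large $n$.*

Since $\rho(A_0)\le\rho([0,1])=\sigma^2$, the limit of $GL_n$ never exceeds $2\sigma$, its value for the classical ball centered at $X_n$. The alternative $\xi_n\neq0$ slightly extends the original statement.

### 3.3 *The two corrections*

Equation (3.10) of Beran (1996) has $+\sigma^4c^2$ where (3.1) has $-\sigma^4c^2$. To check the sign, take $\mathcal A=\{[0,1]\}$, $\xi_n=0$ and $\sigma_n=1$. Under B1,

$$D_n(\hat A_n)=n^{-1/2}\sum_{j=2}^nX_{n,j}X_{n,j-1}+o_p(1).$$

The leading term has variance tending to $1$, as (3.1) predicts. The printed formula gives $3$, and the resulting ball has limiting coverage $\Phi(3^{1/2}z_\alpha)$. The slip occurs in the last step of the original proof, since the limit in its equation (4.19) has the variance (3.1) when $\sigma=1$.

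As for A3, Lemma 4.1 of Beran (1996) asserts that $V_n$ converges weakly, on all of $\mathcal S(m)$, to a Gaussian process with variance function $\sigma^2\nu$. Because $V_n([0,t])$ is $N(0,\sigma_n^2\nu_n([0,t]))$, that assertion implies (a) above. Thus A3 holds whenever the conclusion of that lemma does. It does not follow from A1, and it cannot be deleted.

**PROPOSITION 3.1.** *With $m=1$ and $\sigma_n=1$, there exist a class $\mathcal A$ and signals $\xi_n$ with the following properties. Assumption A1 and the smoothness condition in B1 hold. The function $\rho$ has a unique minimizer $A_0$, with $\rho(A_0)=3/4$, $c=0$ and $\tau_1^2=\tau_2^2=3$. Yet, under either B1 or B2,*

$$D_n(\hat A_n)\Rightarrow2^{1/2}N_0+\max(N_1,N_2),$$

*where $N_0,N_1,N_2$ are independent standard normal variables. The coverage probability of $C_{n,i}$ tends to a limit strictly below $\alpha$.*

Because $c=0$ here, this failure is unrelated to the sign error.

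## 4. Proofs

Two standard facts are used.

- *Doob's inequality* (Doob (1953), Chapter VII). If $S_1,\dots,S_k$ are the partial sums of independent mean-zero variables, then $P[\max_j|S_j|>x]\le ES_k^4/x^4$.
- *The continuity theorem* (Curtiss (1942)). If moment generating functions converge on a neighborhood of zero to that of a given distribution, then the distributions converge weakly to it.

**LEMMA 4.1.** *Let $Y_1,\dots,Y_n$ be independent, with $EY_j=0$ and $EY_j^4\le w_j^2$, where $w_j\ge0$ and $\sum_jw_j\le w$. For a set $I$ of consecutive indices, write $Y(I)=\sum_{j\in I}Y_j$ and $w(I)=\sum_{j\in I}w_j$. Then, for all positive $\delta$ and $x$,*

$$P\Big[\max_{I:\,w(I)\le\delta}|Y(I)|>x\Big]\le192\,\delta(w+\delta)/x^4 .$$

PROOF. Put $s_j=w_1+\dots+w_j$ and $s_0=0$. For $r=0,\dots,\lfloor w/\delta\rfloor$, define the block

$$J_r=\{j: r\delta\le s_{j-1}\ \text{and}\ s_j\le(r+2)\delta\}.$$

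It consists of consecutive indices, and $w(J_r)\le2\delta$. If $I$ begins at $a+1$ and $w(I)\le\delta$, then $I\subset J_r$ for $r=\lfloor s_a/\delta\rfloor$. Thus $Y(I)$ is a difference of two partial sums of that block, and one of them exceeds $x/2$ in modulus if $|Y(I)|>x$. Independence and $EY_j^2\le w_j$ give

$$EY(J_r)^4\le3w(J_r)^2\le12\delta^2 .$$

By Doob's inequality, each block contributes probability at most $192\delta^2/x^4$. There are at most $w/\delta+1$ blocks. ∎

**LEMMA 4.2.** *Let $Z$ be a standard normal vector, $Q$ a symmetric matrix and $l$ a vector, all depending on $n$. Suppose that $\operatorname{tr}Q=0$, that the operator norm $\|Q\|$ tends to zero, and that $2\operatorname{tr}Q^2+|l|^2\to\tau^2$. Then $Z'QZ+l'Z\Rightarrow N(0,\tau^2)$.*

PROOF. After a rotation, $Q=\operatorname{diag}(q_j)$. For $|t|\,\|Q\|\le1/4$, completing the square gives

$$\begin{aligned}\log Ee^{t(Z'QZ+l'Z)}&=\sum_j\Big[-\tfrac12\log(1-2tq_j)+\frac{t^2l_j^2}{2(1-2tq_j)}\Big]\\&=t\operatorname{tr}Q+\tfrac12t^2(2\operatorname{tr}Q^2+|l|^2)\,[1+O(|t|\,\|Q\|)].\end{aligned}$$

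This tends to $t^2\tau^2/2$, and the continuity theorem applies. ∎

Write $X_{n,j}=\xi_{n,j}+\sigma_nZ_j$, and set

$$U_n(B)=n^{-1/2}\sigma_n^2\sum\nolimits_B(Z_j^2-1),\qquad E_n=n^{1/2}(\hat\sigma_n^2-\sigma_n^2),\qquad c_n(A)=2\mu_n(A)-1 .$$

Expanding the squares in (2.1) gives the exact identities

$$\begin{aligned}L_n(A)&=\nu_n(A^c)+\sigma_n^2\mu_n(A)+n^{-1/2}U_n(A),\\ \hat L_n(A)&=\nu_n(A^c)+\sigma_n^2\mu_n(A)+n^{-1/2}[U_n(A^c)+2V_n(A^c)+c_n(A)E_n].\end{aligned} \tag{4.1}$$

Hence

$$D_n(A)=U_n(A)-U_n(A^c)-2V_n(A^c)-c_n(A)E_n. \tag{4.2}$$

Let $\mathcal B$ be the class of unions of at most $2m$ subintervals of $[0,1]$, of any type. It contains $A$, $A^c$ and $A\setminus A'$ whenever $A,A'\in\mathcal S(m)$. Counting grid points shows that $|\mu_n-\mu|\le4m/n$ on $\mathcal B$.

Under A1, Lemma 4.1 applies to the summands of $U_n$ with $w_j=C/n$, and to those of $V_n$ with $w_j=C\xi_{n,j}^2/n$, for a suitable constant $C$. Since $\nu_n([0,1])$ converges, a single constant $w$ bounds both total weights for all $n$. Taking $\delta=w$ and $x$ large gives

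$$\sup_{B\in\mathcal B}\,(|U_n(B)|+|V_n(B)|)=O_p(1). \tag{4.3}$$

For a random set $B_n\in\mathcal B$, however it depends on the data, the lemma also gives

$$P[|V_n(B_n)|>2mx]\le P[C\nu_n(B_n)>\delta]+192\,\delta(w+\delta)/x^4 ,$$

and likewise with $U_n,\mu_n$ in place of $V_n,\nu_n$. Apply these bounds to $A_n\setminus A_n'$ and $A_n'\setminus A_n$, where $A_n,A_n'$ are random members of $\mathcal S(m)$. Letting $n\to\infty$ and then $\delta\downarrow0$, we find that

$$\begin{aligned}d(A_n,A_n')=o_p(1)\quad&\text{implies}\quad U_n(A_n)-U_n(A_n')=o_p(1),\\ \nu_n(A_n\Delta A_n')=o_p(1)\quad&\text{implies}\quad V_n(A_n)-V_n(A_n')=o_p(1).\end{aligned} \tag{4.4}$$

PROOF OF THEOREM 2.1. Since $[0,1]\in\mathcal A$, Assumption A1 gives $\nu_n(A^c)+\sigma_n^2\mu_n(A)\to\rho(A)$ uniformly on $\mathcal A$. The remaining terms in (4.1) are uniformly $o_p(1)$, by (4.3) and A2. This proves the two uniform convergences. Because $\hat A_n$ minimizes $\hat L_n$,

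$$\rho(\hat A_n)\le\min_{\mathcal A}\rho+2\|\hat L_n-\rho\|_{\mathcal A}=\min_{\mathcal A}\rho+o_p(1).$$

The limits of $L_n(\hat A_n)$ and $\hat L_n(\hat A_n)$ follow. By compactness and continuity, $\rho$ is bounded away from its minimum outside any neighborhood of $M$. Hence $\inf_{A\in M}d(\hat A_n,A)=o_p(1)$. ∎

PROOF OF THEOREM 3.1. *The variance estimator.* In both cases there are a standard normal vector $Z$, beginning with $Z_1,\dots,Z_n$, and a symmetric matrix $K$ such that

$$E_n=n^{-1/2}\sigma_n^2(Z'KZ-n)+o_p(1),\qquad \operatorname{tr}K=n,\qquad \|K\|=O(1). \tag{4.5}$$

Under B2, enlarge the probability space if necessary and write $b_n\hat\sigma_n^2/\sigma_n^2=Z_{n+1}^2+\dots+Z_{n+b_n}^2$. Take $K$ diagonal, with $n$ zeros followed by $b_n$ entries equal to $n/b_n$.

Under B1, let $\nabla$ be the $(n-1)\times n$ first-difference matrix, so that $\|\nabla\|\le2$. Take $K=n[2(n-1)]^{-1}\nabla'\nabla$. The matrix $\nabla'\nabla$ is tridiagonal, with diagonal $(1,2,\dots,2,1)$ and adjacent entries $-1$. The remainder in (4.5) is

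$$n^{1/2}[2(n-1)]^{-1}\{|\nabla\xi_n|^2+2\sigma_n(\nabla\xi_n)'\nabla Z\}.$$

Its mean and variance tend to zero because $|\nabla\xi_n|^2=o(n^{1/2})$.

In either case $\operatorname{Var}(Z'KZ)=2\operatorname{tr}K^2=O(n)$. Thus $E_n=O_p(1)$, and A2 holds.

*The fixed set.* Write $c_n=c_n(A_0)$, so that $c_n\to c$. Let $S$ be diagonal. For $j\le n$ its $j$-th entry is $1$ if $j/(n+1)\in A_0$ and $-1$ otherwise, and any further entries are zero. Then $\operatorname{tr}S=nc_n$ and $\operatorname{tr}S^2=n$. By (4.2) and (4.5),

$$D_n(A_0)=Z'QZ+l'Z+o_p(1),\qquad Q=n^{-1/2}\sigma_n^2(S-c_nK),\qquad l'Z=-2V_n(A_0^c).$$

Here $\operatorname{tr}Q=0$ and $\|Q\|=O(n^{-1/2})$, while

$$2\operatorname{tr}Q^2+|l|^2=2\sigma_n^4\,[1-2c_nn^{-1}\operatorname{tr}(SK)+c_n^2n^{-1}\operatorname{tr}K^2]+4\sigma_n^2\nu_n(A_0^c). \tag{4.6}$$

The pair $(n^{-1}\operatorname{tr}(SK),\,n^{-1}\operatorname{tr}K^2)$ tends to $(c,3/2)$ under B1 and to $(0,1/b)$ under B2. Hence (4.6) tends to $\tau_i^2$, and Lemma 4.2 gives $D_n(A_0)\Rightarrow N(0,\tau_i^2)$.

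*The selected set.* By (4.2),

$$D_n(\hat A_n)-D_n(A_0)=2[U_n(\hat A_n)-U_n(A_0)]+2[V_n(\hat A_n)-V_n(A_0)]-2[\mu_n(\hat A_n)-\mu_n(A_0)]E_n .$$

Theorem 2.1 gives $d(\hat A_n,A_0)=o_p(1)$. The first term on the right is therefore $o_p(1)$ by (4.4), and so is the third because $E_n=O_p(1)$. This proves (3.2). Under A3, also $\nu_n(\hat A_n\Delta A_0)=o_p(1)$. Then (4.4) disposes of the second term, and (3.3) follows. ∎

PROOF OF THEOREM 3.2. By (2.1) and Theorem 2.1,

$$\hat\nu_n=[\hat L_n(\hat A_n)-\hat\sigma_n^2\mu_n(\hat A_n)]_+\to\rho(A_0)-\sigma^2\mu(A_0)=\nu(A_0^c)$$

in probability. Hence $\hat\tau_{n,i}\to\tau_i>0$ in probability, and

$$GL_n=L_n^{1/2}(\hat A_n)+[\hat L_n(\hat A_n)+n^{-1/2}\hat\tau_{n,i}z_\alpha]_+^{1/2}=2\rho^{1/2}(A_0)+o_p(1).$$

From (3.4),

$$\{\xi_n\in C_{n,i}\}=\{D_n(\hat A_n)\le\hat\tau_{n,i}z_\alpha\}\cup\{L_n(\hat A_n)=0\}. \tag{4.7}$$

Under A3, the probability of the first event on the right tends to $\alpha$, by (3.3). If $\rho(A_0)>0$, the probability of the second tends to zero, by Theorem 2.1. If some $\xi_{n,j}\ne0$, the second event forces $X_{n,j}=\xi_{n,j}$ and so has probability zero. ∎

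This completes the proof of the main result. It remains to construct the example.

PROOF OF PROPOSITION 3.1. Let $\mathcal A$ consist of $[0,1]$ and the intervals

$$A(t)=[\tfrac14+t,\ \tfrac34+2t],\qquad t\in\{0\}\cup\{2^{-k}:k\ge3\}.$$

This class is compact. For large $n$, choose $t_n=2^{-k}$ in $[n^{-2/3},2n^{-2/3})$, and put

$$F_n=(\tfrac14+\tfrac12t_n,\ \tfrac14+t_n),\qquad G_n=(\tfrac34+t_n,\ \tfrac34+2t_n).$$

If $t<t_n$, then $A(t)$ contains $F_n$ and misses $G_n$. If $t\ge t_n$, it contains $G_n$ and misses $F_n$.

Obtain $\xi_n$ by sampling a function that vanishes off $F_n\cup G_n$ and is a symmetric tent on each of these intervals. Scale the tents so that $\nu_n(F_n)=\nu_n(G_n)=1/4$. Each tent covers on the order of $n^{1/3}$ grid points and has height of order $n^{1/3}$. Thus $|\nabla\xi_n|^2=O(n^{1/3})$, which meets the condition in B1.

Let $\nu$ be Lebesgue measure restricted to $[0,\frac14]\cup[\frac12,\frac34]$. Then $\nu_n=\nu$ on $\mathcal A$, so A1 holds. We have $\rho(A(t))=\frac34+t$ and $\rho([0,1])=1$. Hence $A_0=A(0)$, $c=0$ and $\tau_i^2=3$.

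The variables $N_1=-2V_n(F_n)$ and $N_2=-2V_n(G_n)$ are independent and standard normal. By Theorem 2.1, $d(\hat A_n,A_0)=o_p(1)$. With probability tending to one, therefore, $\hat A_n\ne[0,1]$, and $-2V_n(\hat A_n^c)$ equals $N_1$ or $N_2$. On this event, take $A=A(t_n)$ or $A=A(0)$. By (4.1) and (4.4),

$$0\ge n^{1/2}[\hat L_n(\hat A_n)-\hat L_n(A)]=n^{1/2}(2\hat\sigma_n^2-1)[\mu_n(\hat A_n)-\mu_n(A)]+2V_n(\hat A_n^c)-2V_n(A^c)+o_p(1).$$

Now $2\hat\sigma_n^2-1\to1$ in probability, and $\mu_n(\hat A_n)-\mu_n(A)\ge-t_n-8/n$, where $t_n=o(n^{-1/2})$. Consequently $-2V_n(\hat A_n^c)\ge-2V_n(A^c)-o_p(1)$. The two choices of $A$ make $-2V_n(A^c)$ equal to $N_1$ and $N_2$ respectively. It follows that $-2V_n(\hat A_n^c)=\max(N_1,N_2)+o_p(1)$.

Since $c_n(\hat A_n)=o_p(1)$, (4.2) and (4.4) now give

$$D_n(\hat A_n)=U_n(A_0)-U_n(A_0^c)+\max(N_1,N_2)+o_p(1).$$

Deleting the $O(n^{1/3})$ indices of $F_n\cup G_n$ from the two $U_n$ sums changes their difference by $o_p(1)$. What remains of that difference is independent of $(N_1,N_2)$ and converges to $N(0,2)$ by the central limit theorem. This is the asserted limit.

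Finally, (4.7) and the consistency of $\hat\tau_{n,i}$ were established without A3. Since $\rho(A_0)>0$, the coverage probability tends to

$$P[2^{1/2}N_0+\max(N_1,N_2)\le3^{1/2}z_\alpha]<P[2^{1/2}N_0+N_1\le3^{1/2}z_\alpha]=\alpha .\qquad∎$$
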